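\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the Exact Distribution and the Modes of the Adam Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam divides one exponential average of the gradients by the square root of another. Zhang and Liu found the distribution of this ratio for i.i.d.\ centered Gaussian gradients, after removing the momentum and replacing exponential by simple averaging. We find it for the unmodified algorithm, at every step, for Gaussian gradients with arbitrary means and any nonsingular covariance in time. We then determine its size and shape. For i.i.d.\ centered gradients, the rescaled Zhang--Liu law is a sharp upper bound exactly when $\beta_1^2\le\beta_2$, and it is then accurate in every $L^p$ norm, $p\ge2$, uniformly in time. For centered gradients with any covariance, a single moment inequality is necessary and sufficient for the update to be unimodal under every choice of momentum weights. In the i.i.d.\ case this yields a critical value of $\beta_2$ between $0.72$ and $0.73$: above it the update eventually becomes unimodal for every momentum, and below it the RMSProp update stays bimodal forever.
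\end{abstract}

\section{Introduction}

RMSProp \citep{tieleman} and Adam \citep{kingma} are standard tools for training neural networks. The statistics of their first updates have received particular attention, because they bear on the need for learning rate warmup \citep{liu,ma,kosson}. The numerator and the denominator of an update are built from the same gradients with different weights, which makes the law of their ratio hard to describe.

The closest earlier work is \citet{zhang}. Its main theorem says that the update at step $t\ge2$ has density proportional to $(1-x^2/t)^{(t-3)/2}$ on $(-\sqrt t,\sqrt t)$. This law has variance one, and it is bimodal at $t=2$, flat at $t=3$ and unimodal afterwards. The theorem assumes i.i.d.\ centered Gaussian gradients, no momentum, no stabilizing constant, and a simple average in the denominator. That paper regards exponential averaging as analytically unsolvable, and treats changing variances and nonzero means by simulation.

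This work makes four contributions. (1) We obtain the exact law of the update for all hyperparameters and every nondegenerate Gaussian gradient sequence (\textit{Theorem~\ref{thm:law}}). (2) We determine exactly when the rescaled law of \citet{zhang} dominates the true law, and we bound the error of simple averaging uniformly in time (\textit{Theorem~\ref{thm:size}}). The upper bound on the variance needs no Gaussian assumption (\textit{Proposition~\ref{prop:var}}). (3) We give a necessary and sufficient condition for the update to be unimodal under all momentum weights, and locate the resulting threshold for the averaging parameter (\textit{Theorem~\ref{thm:uni} and Corollary~\ref{cor:beta}}). (4) We show that independent centered Gaussian gradients give the RMSProp update at most three modes, however their variance changes (\textit{Theorem~\ref{thm:three}}).

\section{Related works}

\textbf{The distribution of the update.} For one coordinate with gradients $g_t$, Adam starts from $m_0=n_0=0$ and sets
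\begin{align*}
m_t&=\mu m_{t-1}+(1-\mu)g_t, & n_t&=\beta n_{t-1}+(1-\beta)g_t^2,\\
\Delta_t&=\frac{m_t/(1-\mu^t)}{\sqrt{n_t/(1-\beta^t)}+\epsilon}, & \theta_t&=\theta_{t-1}-\alpha\Delta_t .
\end{align*}
We call $\Delta_t$ the \textit{update}. The parameters $\mu,\beta$ are also written $\beta_1,\beta_2$, and we refer to the case $\mu=0$ as RMSProp. (The recursion displayed by \citet{zhang} applies momentum after the division. It agrees with the one above at $\mu=0$, the case of their theorem.) \citet{liu} study the denominator alone. \citet{ma} point out that its correlation with the numerator matters, and simulate $\Delta_t$ for Gaussian gradients. \citet{kosson} compute the second moments of the numerator and the denominator separately, which gives the scale $\tau_t$ used below. Replacing the denominator by a constant is still a common approximation \citep{graldi}. We know of no earlier exact law for the full update.

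\textbf{Ratios of Gaussian forms.} Fourier inversion for quadratic forms and their ratios is classical \citep{gurland,imhof}; see also \citet{forchini}. For a centered form with one positive eigenvalue it reduces to a real integral, as in \citet{bakirov}, and our Equation~\eqref{eq:tail} is a formula of that type. Section~\ref{sec:law} uses this method, keeping track of the sign of the numerator so that means and $\epsilon$ can be included. The main new arguments are in Sections~\ref{sec:size} and~\ref{sec:modes}. For unweighted self-normalized sums, the use of sign symmetry goes back to \citet{efron}, and bimodality caused by heavy tails is studied by \citet{fiorio}. The factorization in the proof of Lemma~\ref{lem:shape} adapts an idea of \citet{simon} and \citet{kwasnicki}.

\section{Notation and Preliminaries}

Fix $t$ and index the gradients by their age, $X_j=g_{t-j}$ for $0\le j<t$. Then
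\begin{equation}\label{eq:def}
\Delta_t=\frac{a^\top X}{\sqrt V+\epsilon},\qquad V=\sum_j w_jX_j^2,\qquad
a_j=\frac{\mu^j}{\sum_{i<t}\mu^i},\qquad w_j=\frac{\beta^j}{\sum_{i<t}\beta^i}.
\end{equation}
We allow $0\le\mu<1$, $0<\beta\le1$ and $\epsilon\ge0$, where $\beta=1$ means simple averaging. Put
\[
\tau_t^2=\sum_ja_j^2=\frac{1-\mu}{1+\mu}\cdot\frac{1+\mu^t}{1-\mu^t},\qquad R^2=\sum_j\frac{a_j^2}{w_j}.
\]
The Cauchy--Schwarz inequality gives $|\Delta_t|\le R$. The variables $Z,Z_0,Z_1,\dots$ are independent standard Gaussians, and
\[
U_t=\sqrt t\,Z_1\big/(Z_1^2+\dots+Z_t^2)^{1/2}
\]
has the law found by \citet{zhang}.

We will use Chebyshev's sum inequality: under any probability weights, a nonincreasing and a nondecreasing sequence have nonpositive covariance. It already gives a sharp bound on the variance.

\begin{proposition}\label{prop:var}
Let the law of $X$ be invariant under permutations and under sign changes of individual coordinates, and read $0/0$ as $0$. If $\mu^2\le\beta$, then $\Var\Delta_t\le\tau_t^2$. Equality holds for i.i.d.\ random signs and $\epsilon=0$.
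\end{proposition}

\begin{proof}
We may take $\epsilon=0$. By sign symmetry $\E\Delta_t=0$ and $\E\Delta_t^2=\sum_ja_j^2e_j$, where $e_j=\E[X_j^2/V]$. For $i<j$, let $V'$ be $V$ with $X_i$ and $X_j$ exchanged. Then $V-V'=(w_i-w_j)(X_i^2-X_j^2)$, so
\[
2(e_i-e_j)=\E\big[(X_i^2-X_j^2)(1/V-1/V')\big]\le0 .
\]
Thus $e_j$ is nondecreasing, while $a_j^2/w_j\propto(\mu^2/\beta)^j$ is nonincreasing. Chebyshev's inequality with weights $w_j$ gives $\sum a_j^2e_j\le\tau_t^2\sum w_je_j\le\tau_t^2$. For random signs $V=1$.
\end{proof}

No moments of the gradient are needed. At the default values $(\mu,\beta)=(0.9,0.999)$ the bound tends to $1/19$, whereas boundedness of the update alone gives $R^2\approx53$ for large $t$.

We also need three standard facts \citep[Chapters 1, 3 and 7]{schilling}. A function $G$ on $(0,\infty)$ is \textit{completely monotone} (CM) if $(-1)^kG^{(k)}\ge0$ for all $k\ge0$.
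\begin{itemize}
\item[(F1)] Products of CM functions are CM. If $G$ is CM and $0<G(0+)<\infty$, then $G(s)=G(0+)\,\E e^{-sY/2}$ for some random variable $Y\ge0$.
\item[(F2)] If $F>0$ and $F'$ is CM, then $F^{-k}$ is CM for every real $k>0$.
\item[(F3)] Let $T$ be analytic on $\mathbb C\setminus(-\infty,0]$ and positive on $(0,\infty)$, with $T(+\infty)=0$ and $\im T(z)\le0$ for $\im z>0$. Then $T(z)=\int_{[0,\infty)}\nu(dv)/(z+v)$ for a positive measure $\nu$.
\end{itemize}

\subsection{Gaussian Gradients under Exponential Averaging}

Let $X\sim\mathcal N(\gamma,\Sigma)$ with $\Sigma$ positive definite, and let $W=\mathrm{diag}(w_j)$. Choose an orthogonal matrix $O$ with $O^\top\Sigma^{1/2}W\Sigma^{1/2}O=\mathrm{diag}(\lambda_j)$, where $\lambda_0\ge\dots\ge\lambda_{t-1}>0$. Set $b=O^\top\Sigma^{1/2}a$ and $\delta=O^\top\Sigma^{-1/2}\gamma$. Then $\xi=O^\top\Sigma^{-1/2}X$ is $\mathcal N(\delta,I)$, and
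\[
a^\top X=\sum_jb_j\xi_j,\qquad V=\sum_j\lambda_j\xi_j^2 .
\]
For i.i.d.\ standard Gaussian gradients, $\lambda_j=w_j$, $b_j=a_j$ and $\delta=0$. Define
\[
\Lambda(s)=\prod_j(1+s\lambda_j)^{-1/2},\qquad A(s)=\sum_j\frac{b_j^2}{1+s\lambda_j},\qquad H(s)=sA(s).
\]
On $[0,\infty)$ the function $H$ increases strictly from $0$ to $\sum b_j^2/\lambda_j=R^2$. For $0<x<R$, let $s_x>0$ be the solution of $H(s_x)=x^2$. Then
\begin{equation}\label{eq:B}
x^2-H(s)=(s_x-s)B(s),\qquad B(s)=\sum_j\frac{b_j^2}{(1+s_x\lambda_j)(1+s\lambda_j)} .
\end{equation}
All complex powers are principal. For $\re s\ge0$, both $A(s)$ and $B(s)$ have positive real part. Hence, in the strip $0<\re s<s_x$, the function $x^2-H$ avoids $(-\infty,0]$ and its powers factor according to~\eqref{eq:B}.

\section{The Exact Distribution}\label{sec:law}

The derivation in this section holds for every $a\ne0$ and all positive weights $w_j$. Fix $0<x<R$, and put $\zeta=a^\top X-\epsilon x$ and $\Xi=(\zeta^2/x^2-V)/2$. The event $\{\Delta_t>x\}$ equals $\{\zeta>0,\ \Xi>0\}$, so we compute
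\[
\Psi_x(s)=\E\big[e^{s\Xi}\,\mathbf 1\{\zeta>0\}\big].
\]

Let $s\in(0,s_x)$ be real. Weighting the law of $\xi$ by $e^{-sV/2}$ gives a measure of total mass $\Lambda(s)\exp\big(-\frac12\sum_j s\lambda_j\delta_j^2/(1+s\lambda_j)\big)$. After normalization, the $\xi_j$ are independent Gaussians with means $\delta_j/(1+s\lambda_j)$ and variances $1/(1+s\lambda_j)$. Write
\[
M(s)=\sum_j\frac{b_j\delta_j}{1+s\lambda_j}-\epsilon x,\qquad \eta(s)=1-\frac{H(s)}{x^2}.
\]
Under the new measure $\zeta\sim\mathcal N(M,A)$. The remaining factor $e^{s\zeta^2/(2x^2)}$ turns this density into $\eta^{-1/2}e^{sM^2/(2x^2\eta)}$ times the $\mathcal N(M/\eta,A/\eta)$ density. With $\Phi$ the standard normal distribution function, we get
\begin{equation}\label{eq:Psi}
\Psi_x(s)=\frac{\Lambda}{\sqrt\eta}\,
\exp\Big(\frac{sM^2}{2x^2\eta}-\frac12\sum_j\frac{s\lambda_j\delta_j^2}{1+s\lambda_j}\Big)\,
\Phi\Big(\frac{M}{\sqrt A\sqrt\eta}\Big).
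\end{equation}
Both sides are analytic in $0<\re s<s_x$, so they agree on this strip.

We next bound $\Psi_x$ on a line $\re s=c\in(0,s_x)$. At infinity, $\eta\to1-R^2/x^2\ne0$ and $A\sim R^2/s$. Thus $sM^2/\eta$ and $M^2/(A\eta)$ are rational functions of the form $Cs+O(1)$ with $C$ real, and their real parts are bounded on the line. Moreover $|\Phi(z)|\le1+e^{-\re(z^2)/2}$. For $\re z\ge0$ this follows from $1-\Phi(z)=\int_0^\infty\Phi'(z+u)\,du$, and for $\re z<0$ from $\Phi(z)=1-\Phi(-z)$. Therefore $\Psi_x(s)=O(|s|^{-t/2})$ on the line.

By Fubini's theorem, $\Psi_x(s)/s=\int_{\mathbb R}e^{sv}\,\Prob(\Xi>v,\zeta>0)\,dv$. The probability is continuous in $v$, because $\Xi$ is a nonconstant polynomial in $\xi$ and so has no atoms. Fourier inversion at $v=0$ gives the absolutely convergent integral
\begin{equation}\label{eq:main}
\Prob(\Delta_t>x)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}\Psi_x(s)\,\frac{ds}s,\qquad 0<c<s_x .
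\end{equation}

Now let $\gamma=0$ and $\epsilon=0$. Then $\Delta_t$ is symmetric and $\Psi_x=\frac x2\Lambda B^{-1/2}(s_x-s)^{-1/2}$. In the right half-plane, the integrand of~\eqref{eq:main} is analytic off the cut $[s_x,\infty)$ and is $O(|s|^{-1-t/2})$. We may therefore fold the contour onto the cut. There $(s_x-s)^{-1/2}$ equals $i(s-s_x)^{-1/2}$ from above and the negative of this from below. Hence
\begin{equation}\label{eq:tail}
\Prob(|\Delta_t|>x)=\frac x\pi\int_{s_x}^\infty\frac{\Lambda(s)}{\sqrt{H(s)-x^2}}\,\frac{ds}s .
\end{equation}

To obtain the density, let $t\ge2$ and $K=\Lambda A/H'$. This function is bounded on $[0,\infty)$, being $O(s^{1-t/2})$ at infinity. Its square is rational, so it has bounded variation. There is thus a finite signed measure $\nu$ on $(0,R^2]$ with $K(s)=\nu((H(s),R^2])$. Substitute $h=H(s)$ in~\eqref{eq:tail} and note that $x/(\pi h\sqrt{h-x^2})$ is the derivative in $h$ of $\frac2\pi\arccos(x/\sqrt h)$. Fubini's theorem gives
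\[
\Prob(|\Delta_t|>x)=\int_{(x^2,R^2]}\frac2\pi\arccos\frac{x}{\sqrt h}\;\nu(dh).
\]
The integrand is the two-sided tail of the arcsine density $1/(\pi\sqrt{h-x^2})$. So the density of $\Delta_t$ is
\begin{equation}\label{eq:pdf}
f(\pm x)=\frac{K(\infty)}{\pi\sqrt{R^2-x^2}}-\frac1\pi\int_{s_x}^\infty\frac{K'(s)\,ds}{\sqrt{H(s)-x^2}},\qquad 0<x<R,
\end{equation}
where $K(\infty)=0$ for $t\ge3$. We have proved the following theorem.

\begin{theorem}\label{thm:law}
Let $(g_1,\dots,g_t)$ be Gaussian with any mean and any positive definite covariance. Let $0\le\mu<1$, $0<\beta\le1$ and $\epsilon\ge0$. Then $|\Delta_t|\le R$, and for $0<x<R$ the probability $\Prob(\Delta_t>x)$ is given by~\eqref{eq:Psi} and~\eqref{eq:main}. Replacing $\delta$ by $-\delta$ gives $\Prob(\Delta_t<-x)$. If the mean and $\epsilon$ vanish, the tail is~\eqref{eq:tail}, and for $t\ge2$ the density is~\eqref{eq:pdf}.
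\end{theorem}

For i.i.d.\ standard gradients with $\mu=0$ and $\beta=1$, we have $H=s/(1+s/t)$ and $K=(1-H/t)^{t/2-1}$. Equation~\eqref{eq:pdf} then reduces to a multiple of $(1-x^2/t)^{(t-3)/2}$, which is the theorem of \citet{zhang}. For $\beta<1$ we can also identify the long-time limit.

\begin{corollary}
For i.i.d.\ standard Gaussian gradients, $\beta<1$ and $\epsilon=0$, the update converges in law as $t\to\infty$. The limit satisfies~\eqref{eq:tail} for $0<x^2<H(\infty)$, with $b_j=(1-\mu)\mu^j$ and $\lambda_j=(1-\beta)\beta^j$ for all $j\ge0$.
\end{corollary}

\begin{proof}
For one fixed sequence $X_0,X_1,\dots$, the ratio~\eqref{eq:def} converges almost surely. The functions $H$ and $\Lambda$ converge locally uniformly on $[0,\infty)$, so $s_x$ and $B$ converge too. For $t\ge2$ and $s\ge s_x$, we have $\Lambda\le(1+\beta(1-\beta)s)^{-1}$ and $B\ge(1-\mu)^2(1+s)^{-2}$. With $s=s_x+u$, the integrand of~\eqref{eq:tail} is therefore at most $C/((1+u)\sqrt u)$, uniformly for large $t$ and locally uniformly in $x$. Dominated convergence gives the limit and its continuity in $x$.
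\end{proof}

\section{The Size of the Update}\label{sec:size}

\subsection{Accuracy of Simple Averaging}

Let the gradients be i.i.d.\ centered Gaussians, and first take $\epsilon=0$. By scale invariance we may assume unit variance. Let $\varphi$ be nondecreasing and convex on $[0,\infty)$, with $\varphi(0)=0$ and right derivative $\varphi'$. Write $\widetilde H=H/\tau_t^2$. Integrating~\eqref{eq:tail} against $\varphi'$ and using Tonelli's theorem,
\[
\E\varphi(\Delta_t^2/\tau_t^2)=\frac1\pi\int_0^\infty\frac{\Lambda\,ds}{s}\int_0^{\widetilde H}\varphi'(y)\sqrt{\frac{y}{\widetilde H-y}}\,dy
=\frac12\int_0^\infty\widetilde H\,\E\varphi'(\Theta\widetilde H)\,\frac{\Lambda\,ds}{s},
\]
where $\Theta\sim\mathrm{Beta}(3/2,1/2)$. Change variables to $\ell=\sum_j\log(1+sw_j)$. Then $\Lambda=e^{-\ell/2}$ and $ds/s=d\ell/N$, where $N=\sum_jsw_j/(1+sw_j)$. Regarding $s$ as a function of a $\chi^2_2$ variable $\ell$ independent of $\Theta$, we obtain
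\begin{equation}\label{eq:rep}
\E\varphi(\Delta_t^2/\tau_t^2)=\E\Big[\frac{\widetilde H}{N}\,\varphi'(\Theta\widetilde H)\Big].
\end{equation}
Let $h=t(1-e^{-\ell/t})$. In the case $\beta=1$, $\mu=0$ we have $\widetilde H=N=h$, so
\begin{equation}\label{eq:repU}
\E\varphi(U_t^2)=\E\varphi'(\Theta h).
\end{equation}

For $\mu^2\le\beta$ we claim that
\begin{equation}\label{eq:chain}
\frac{h}{1+(1-\beta)h}\le\widetilde H\le N\le h .
\end{equation}
The last inequality is Jensen's, applied to $N=\sum_j(1-e^{-\ell_j})$ with $\ell_j=\log(1+sw_j)$. The middle one is Chebyshev's with weights $w_j$, since $a_j^2/w_j$ is nonincreasing in $j$ and $s/(1+sw_j)$ is nondecreasing. For the first, concavity gives $\ell\le t\log(1+s/t)$, that is, $1/s\le1/h-1/t$. Also $w_0-1/t\le w_0-w_{t-1}\le1-\beta$. Hence $1/\widetilde H\le1/s+w_0\le1/h+1-\beta$.

Equations~\eqref{eq:rep}--\eqref{eq:chain} give $\E\varphi(\Delta_t^2/\tau_t^2)\le\E\varphi(U_t^2)$. This remains true for $\epsilon>0$, which only decreases $|\Delta_t|$. The variable $Z_1^2$ is $U_t^2$ times an independent factor of mean one, so Jensen's inequality gives $\E\varphi(U_t^2)\le\E\varphi(Z^2)$.

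For a lower bound, take $\varphi(y)=y^{p/2}$ with $p\ge2$. The same three equations give
\[
\frac{\E|\Delta_t/\tau_t|^p}{\E|U_t|^p}\ge\frac{\E\big[h^{p/2-1}(1+(1-\beta)h)^{-p/2}\big]}{\E[h^{p/2-1}]} .
\]
The variable $h/t$ is $\mathrm{Beta}(1,t/2)$. After weighting by $h^{p/2-1}$, the mean of $h$ is $tp/(t+p)\le p$. By Jensen's inequality the right side is at least $(1+p(1-\beta))^{-p/2}$.

Finally, let $\mu^2>\beta$ and $t\ge2$. Both sequences in Chebyshev's inequality are now strictly increasing, so $\widetilde H>N$. Then~\eqref{eq:rep} with $\varphi(y)=y$ gives $\E\Delta_t^2>\tau_t^2$. We collect these results.

\begin{theorem}\label{thm:size}
Let the gradients be i.i.d.\ centered Gaussians and let $\mu^2\le\beta$. For all $t$, all $\epsilon\ge0$ and every nondecreasing convex $\varphi$ on $[0,\infty)$,
\begin{equation}\label{eq:icx}
\E\varphi(\Delta_t^2)\le\E\varphi(\tau_t^2U_t^2)\le\E\varphi(\tau_t^2Z^2).
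\end{equation}
If $\epsilon=0$, then for all $t$ and all $p\ge2$,
\[
\frac{\tau_t\|U_t\|_p}{\sqrt{1+p(1-\beta)}}\le\|\Delta_t\|_p\le\tau_t\|U_t\|_p .
\]
If instead $\mu^2>\beta$ and $\epsilon=0$, then~\eqref{eq:icx} fails for $\varphi(y)=y$ at every $t\ge2$.
\end{theorem}

Taking $\varphi(y)=\cosh(u\sqrt y)$ in Chernoff's bound, and then taking $p=2$, gives the next corollary.

\begin{corollary}\label{cor:var}
For i.i.d.\ centered Gaussian gradients and $\mu^2\le\beta$, we have $\Prob(|\Delta_t|>x)\le2e^{-x^2/(2\tau_t^2)}$ for $x>0$. If $\epsilon=0$, then $\tau_t^2/(3-2\beta)\le\Var\Delta_t\le\tau_t^2$.
\end{corollary}

\subsection{The Default Hyperparameters}

Let $(\mu,\beta,\epsilon)=(0.9,0.999,0)$. By Corollary~\ref{cor:var}, the root mean square of the update is within $0.1\%$ of $\tau_t$ at every step. The scale $\tau_t$ falls from $1$ to $19^{-1/2}\approx0.229$, and is within $1.5\%$ of its limit at $t=40$. This matches the simulation of \citet{ma}, in which the magnitudes settle after about $40$ steps.

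\citet{zhang} show that $\Var|U_t|$ increases with $t$. This does not carry over to Adam at the default values. In law, $\Delta_2$ is $\tau_2U_2$ times a random factor within $10^{-3}$ of $1$. Since $\Var|U_2|=1-8/\pi^2$ and $\tau_2^2\ge1/2$, we get $\Var|\Delta_2|\ge\frac12(\sqrt{1-8/\pi^2}-10^{-3})^2>0.09$. On the other hand, $\Var|\Delta_t|\le\tau_t^2\to1/19<0.06$.

\section{What determines the number of modes?}\label{sec:modes}

In this section the gradients are centered Gaussians, $\epsilon=0$ and $t\ge2$. We call the update \textit{unimodal} if its even density $f$ is nonincreasing on $(0,R)$, so a flat density counts as unimodal. Otherwise, its modes are the local maxima of $f$ on $[-R,R]$, with limiting values at the endpoints.

For positive numbers $\rho_1,\dots,\rho_n$ and for $r,y\ge0$, define
\[
Q=\sum_{j=1}^n\rho_jZ_j^2,\qquad \kappa(Q)=\frac{\E Q^{3/2}}{\E Q^{1/2}},
\]
\[
J(r,y)=\E\Big[(Q+y)^{1/2}e^{-r(Q+y)/2}\big((1+r)(Q+y)-3\big)\Big].
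\]
Thus $J(0,0)$ has the sign of $\kappa(Q)-3$. Let $\psi(q)$ be $e^{q/2}$ times the density of $Q$. We need three lemmas, which are proved in the appendix.

\begin{lemma}\label{lem:shape}
There are $0\le q_1\le q_2\le\infty$ such that $\psi'\le0$ on $(q_1,q_2)$ and $\psi'\ge0$ on the rest of $(0,\infty)$. If all $\rho_j\le1$, one may take $q_2=\infty$. If at least two of the $\rho_j$ are $\ge1$, then $\psi'\ge0$. In all cases,
\begin{equation}\label{eq:J0}
J(r,0)=2\int_0^\infty q^{3/2}e^{-(1+r)q/2}\psi'(q)\,dq .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:persist}
If all $\rho_j\le1$ and $\kappa(Q)\ge3$, then $J(r,y)\ge0$ for all $r,y\ge0$.
\end{lemma}

\begin{lemma}\label{lem:kappa}
With $S_k=\sum_j\rho_j^k$, we have $S_1+\min_j\rho_j\le\kappa(Q)\le S_1+S_2/S_1$.
\end{lemma}

\subsection{When is the update unimodal?}

The following theorem shows that the worst numerator for unimodality is the leading principal component $\xi_0$.

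\begin{theorem}\label{thm:uni}
Fix any positive definite covariance $\Sigma$ and any positive weights $w_j$. Let $\rho_j=\lambda_j/\lambda_0$ for $1\le j<t$. The following are equivalent:
\begin{itemize}
\item[(i)] $a^\top X/\sqrt V$ is unimodal for every $a\ne0$;
\item[(ii)] $\xi_0/\sqrt V$ is unimodal;
\item[(iii)] $\kappa(Q)\ge3$.
\end{itemize}
\end{theorem}

\begin{proof}
Rescale $X$ so that $\lambda_0=1$. Fix $a\ne0$ and $0<x<R$. On the contour of~\eqref{eq:main}, $|x^2-H|$ is bounded away from zero, locally uniformly in $x$. We may therefore differentiate twice in $x$ under the integral sign. Using~\eqref{eq:B} and $\Lambda(s)=(1+s)^{-1/2}\E e^{-sQ/2}$, we get
\begin{equation}\label{eq:fprime}
f'(x)=-\frac{3x}{4\pi i}\int_{c-i\infty}^{c+i\infty}\frac{A\Lambda\,ds}{(x^2-H)^{5/2}}
=-\frac{3x}{4\pi i}\int_{c-i\infty}^{c+i\infty}\frac{(1+s)\,G(s)\,\E e^{-sQ/2}}{(s_x-s)^{5/2}}\,ds,
\end{equation}
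where
\[
G(s)=\frac{A(s)}{B(s)}\cdot\big((1+s)B(s)\big)^{-3/2}.
\]

We claim that $G$ is CM. The function $(1+s)B(s)$ is a nonnegative combination of the functions $(1+s)/(1+s\lambda_j)$. Their derivatives $(1-\lambda_j)(1+s\lambda_j)^{-2}$ are CM because $\lambda_j\le1$. So the second factor of $G$ is CM by (F2). The first factor is the rational function
\[
\frac{A(s)}{B(s)}=\frac{(s-s_x)H(s)}{s\,(H(s)-x^2)} .
\]
It is finite on $[0,\infty)$ and at the poles of $H$, and it tends to $R^2/(R^2-x^2)>0$ at infinity. Its poles are therefore roots $z\notin[0,\infty)$ of $H(z)=x^2$. Since $\im H(s)=\im s\cdot\sum_jb_j^2/|1+s\lambda_j|^2$, these roots are real, hence negative. They are simple because $H'(z)=\sum_jb_j^2/(1+z\lambda_j)^2>0$, and the residue at $z$ is
\[
\frac{(z-s_x)\,x^2}{z\,H'(z)}>0 .
\]
Thus $A/B$ is a positive constant plus a positive combination of terms $1/(s+|z|)$. It is CM, which proves the claim.

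By (F1), $G(s)=G(0)\E e^{-sY/2}$ for some $Y\ge0$, whose law depends on $a$ and $x$. We take $Y$ independent of $Q$. The identity extends analytically to $\re s>0$. Insert it in~\eqref{eq:fprime}, write $1+s=(1+s_x)-(s_x-s)$, and use
\[
\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}\frac{e^{-sq}\,ds}{(s_x-s)^k}=\frac{q^{k-1}e^{-s_xq}}{\Gamma(k)}
\]
with $q=(Q+Y)/2$ and $k=5/2,\,3/2$. Both integrals converge absolutely, so Fubini's theorem applies. The result is
\begin{equation}\label{eq:sign}
f'(x)=-C\,\E J(s_x,Y),\qquad C=C(a,x)>0 .
\end{equation}

Lemma~\ref{lem:persist} now shows that (iii) implies (i). Since $\xi_0$ is a linear form in $X$, (i) implies (ii). For the numerator $\xi_0$ we have $b=(1,0,\dots,0)$, so $G$ is constant and $Y=0$. Then (ii) and~\eqref{eq:sign} give $J(s_x,0)\ge0$ for all $x$. Letting $x\to0$ gives (iii).
\end{proof}

The criterion is almost determined by the effective rank $r_{\mathrm{eff}}=\sum_j\lambda_j/\lambda_0$. Lemma~\ref{lem:kappa} gives $r_{\mathrm{eff}}-1<\kappa(Q)\le r_{\mathrm{eff}}$. It also gives $\kappa(Q)=(r_{\mathrm{eff}}-1)(1+1/n)$ when $\rho_1=\dots=\rho_n$, and here $n$ can be arbitrarily large. This proves the following.

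\begin{corollary}
If $r_{\mathrm{eff}}\ge4$, the update is unimodal for every choice of momentum weights $a$, whatever the correlations between the gradients. The constant $4$ cannot be lowered.
\end{corollary}

\subsection{Does the bimodal phase always end?}

For i.i.d.\ gradients we may take $\xi_0$ proportional to the current gradient. Theorem~\ref{thm:uni} then says that whenever the RMSProp update is unimodal, so is the Adam update with the same $\beta$ and any $\mu$.

\begin{corollary}\label{cor:beta}
Let the gradients be i.i.d.\ centered Gaussians. For every $t\ge3$ there is $\beta^*_t\in(0,1]$ with the following property. If $\beta\ge\beta^*_t$, then $\Delta_t$ is unimodal for every $\mu$. If $\beta<\beta^*_t$ and $\mu=0$, then $\Delta_t$ is not unimodal. The sequence $\beta^*_t$ is nonincreasing, and
\[
\beta^*_3=1,\qquad 0.86<\beta^*_4<0.88,\qquad 0.72<\lim_{t\to\infty}\beta^*_t\le0.73 .
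\]
\end{corollary}

\begin{proof}
Here $\rho_j=\beta^j$ and $n=t-1$. By Lemma~\ref{lem:persist} with $r=0$, the condition $\kappa\ge3$ survives adding an independent nonnegative variable to $Q$. Increasing $t$ is such an addition. So is increasing $\beta$ to $\beta'\le1$, since this multiplies $\E e^{-sQ/2}$ by $\prod_j\big((1+s\beta'^j)/(1+s\beta^j)\big)^{-1/2}$, which is CM by (F1) and (F2). The number $\kappa$ is continuous in $\beta$, and by Lemma~\ref{lem:kappa} it tends to $0$ as $\beta\to0$ and equals $t$ at $\beta=1$. Hence the thresholds exist and are nonincreasing.

We locate them with Lemma~\ref{lem:kappa}. For $t=3$ and $\beta<1$ it gives $\kappa<3$. For $t=4$ it gives $\kappa<2.993$ at $\beta=0.86$ and $\kappa>3.017$ at $\beta=0.88$. For all $t$ and $\beta<1$,
\[
\kappa\le\frac{\beta(1-\beta^n)}{1-\beta}+\frac{\beta(1+\beta^n)}{1+\beta}<\frac{2\beta}{1-\beta^2},
\]
so $\beta^*_t>(\sqrt{10}-1)/3=0.7207\ldots$

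For the last bound, note that $q^{3/2}-3q^{1/2}$ has a positive fourth derivative, so it lies above its cubic Taylor polynomial at $q=3$. With $D=Q-3$, this gives
\[
J(0,0)\ge\sqrt3\,\big(\E D+\E D^2/6-\E D^3/72\big).
\]
As $t\to\infty$, the first three cumulants of $Q$ tend to $\beta/(1-\beta)$, $2\beta^2/(1-\beta^2)$ and $8\beta^3/(1-\beta^3)$. At $\beta=0.73$ the limiting moments satisfy $\E D>-0.297$, $\E D^2>2.369$ and $\E D^3<3.04$. The bracket therefore exceeds $0.05$ for large $t$.
\end{proof}

The flat law at $t=3$ is thus special to simple averaging. For $0.88\le\beta<1$, which includes the usual choices, the RMSProp update first becomes unimodal at $t=4$. For $\beta\le0.72$ it never does. The next theorem shows that it has exactly two modes until it becomes unimodal.

\subsection{How many modes can a changing variance create?}

\begin{theorem}\label{thm:three}
Let $\mu=0$, and let $g_i\sim\mathcal N(0,\sigma_i^2)$ be independent with arbitrary $\sigma_i>0$. Put $\rho_j=\beta^j\sigma_{t-j}^2/\sigma_t^2$ for $1\le j<t$. Then $\Delta_t$ has at most three modes, and three can occur. If all $\rho_j\le1$, it is unimodal when $\kappa(Q)\ge3$ and has exactly two modes otherwise. If at least two of the $\rho_j$ are $\ge1$, it is unimodal.
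\end{theorem}

\begin{proof}
The update has the law of $RZ_0/\sqrt{Z_0^2+Q}$. For $0\le x<R$ and $r=x^2/(R^2-x^2)$, we have $\Prob(\Delta_t>x)=\Prob(Z_0>\sqrt{rQ})$. Differentiating,
\[
f(x)=\frac{(1+r)^{3/2}}{R\sqrt{2\pi}}\,\E\big[Q^{1/2}e^{-rQ/2}\big].
\]
So $f$ is real analytic on $(-R,R)$, and for $x>0$ the sign of $f'(x)$ is that of $-J(r)$, where $J(r)=J(r,0)$. We go through the cases of Lemma~\ref{lem:shape}, using~\eqref{eq:J0}.

If $\psi'\ge0$, then $J\ge0$ and $f$ is unimodal.

If $q_1<q_2=\infty$, then $(q_1-q)\psi'(q)\ge0$, so $e^{rq_1/2}J(r)$ is nondecreasing. When $J(0)\ge0$, the density is unimodal. When $J(0)<0$, it increases up to some point of $(0,R]$ and decreases after it, which gives exactly two modes.

If $q_2<\infty$, then $(q_1-q)(q_2-q)\psi'(q)\ge0$, and so
\[
\Big(\frac d{dr}+\frac{q_2}2\Big)\Big(\frac d{dr}+\frac{q_1}2\Big)J\ge0 .
\]
Hence $e^{rq_2/2}(J'+q_1J/2)$ is nondecreasing, and $e^{rq_1/2}J$ is first nonincreasing and then nondecreasing. The set $\{J<0\}$ is therefore an interval. So $f$ increases on at most one subinterval of $(0,R)$, and has at most three modes.

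Finally, take $t=2$ and $\rho_1>3/2$. Then $f\propto(1+r)^{3/2}/(1+\rho_1r)$, which has a strict local maximum at $x=0$ and diverges at $x=\pm R$.
\end{proof}

\citet{zhang} observe in simulation that bimodality persists when $\sigma_i=i$ and disappears quickly when $\sigma_i=1/i$. For simple averaging we can now quantify both observations. When $\sigma_i=1/i$, all $\rho_j$ exceed $1$, and the update is unimodal for $t\ge3$. When $\sigma_i=i$, we have $S_1=(t-1)(2t-1)/(6t)$ and $S_2/S_1=(3t^2-3t-1)/(5t^2)<3/5$. By Lemma~\ref{lem:kappa}, the update is then bimodal for $2\le t\le8$ and unimodal for $t\ge11$. They also report five peaks in a transformer layer, and read this as a mixture of several laws. Theorem~\ref{thm:three} confirms that, without momentum, no single variance profile of independent centered Gaussians can produce five.

\section{Concluding Remark}

We have obtained the law of the Adam update for Gaussian gradients without simplifying the algorithm. In the i.i.d.\ centered case with $\mu^2\le\beta$, simple averaging gives a sharp upper bound on the size of the update, with a relative error of order $1-\beta$ in each $L^p$ norm at all times. The shape of the law is governed by whether $\kappa$ reaches $3$.

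\textit{Implications.} \textbf{Warmup.} For i.i.d.\ centered Gaussian gradients and the usual hyperparameters, the large early updates are accounted for by $\tau_t$, which depends only on the momentum. This gives a rigorous basis to the calculation of \citet{kosson}. It does not settle why warmup helps in training. \textbf{Limitations.} We take the law of the gradients as given and do not model the feedback of the updates on it, and we have run no experiments. The results on modes assume zero mean and $\epsilon=0$. When $\kappa<3$, we have not determined how many modes the update can have in the presence of momentum or of correlated gradients.

\appendix
\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Order the weights so that $\rho_1\ge\dots\ge\rho_n$, and put $c_j=(1-1/\rho_j)/2<1/2$. Up to a positive constant, $\psi$ is the convolution of the functions $q^{-1/2}e^{c_jq}$ on $(0,\infty)$. Its Laplace transform is thus proportional to $\prod_j(z-c_j)^{-1/2}$. Also
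\begin{equation}\label{eq:psi}
\psi(q)=C\,q^{n/2-1}\,\E\exp\Big(q\sum_jc_jD_j\Big),\qquad (D_j)\sim\mathrm{Dirichlet}(\tfrac12,\dots,\tfrac12).
\end{equation}
This formula justifies the integrations by parts here and in the next proof. In particular, \eqref{eq:J0} follows from $J(r,0)=-2\int_0^\infty(q^{3/2}e^{-(1+r)q/2})'\,\psi(q)\,dq$.

Suppose $\rho_2\ge1$. By~\eqref{eq:psi} with $n=2$, the convolution of the first two factors is nondecreasing. Convolving with positive functions on $(0,\infty)$ preserves this, so $\psi'\ge0$.

For the other claims, let $I$ be the set of even indices $j<n$, and put
\[
T(z)=\prod_{j=1}^n(z-c_j)^{-1/2}\prod_{j\in I}(z-c_j).
\]
For $\im z>0$, the angles $\vartheta_j=\arg(z-c_j)$ satisfy $\pi>\vartheta_1\ge\dots\ge\vartheta_n>0$. We have $-2\arg T=\vartheta_1-\vartheta_2+\vartheta_3-\cdots$, with the last term $\vartheta_n$ taken with a plus sign whatever the parity of $n$. This sum lies in $(0,2\pi)$, so $\im T<0$. Also $T(+\infty)=0$. Applying (F3) to $T(z+c_1)$ shows that $T$ is the Laplace transform of
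\[
\chi(q)=\int_{[0,\infty)}e^{(c_1-v)q}\,\nu(dv).
\]
The function $\chi$ is positive, smooth, convex and integrable near $0$. It is nonincreasing if $\rho_1\le1$. Up to a constant, $\psi$ is obtained from $\chi$ by convolving successively with $e^{c_jq}$, $j\in I$.

Say that a function \textit{shows} a sign pattern if it takes those strict signs at some increasing sequence of points. Consider one convolution step, $v(q)=\int_0^qe^{c(q-q')}u(q')\,dq'$. Then $(e^{-cq}v')'=e^{-cq}u'$. Since $v(0+)=0$ and $v>0$, the derivative $v'$ is positive at points arbitrarily close to $0$. So if $v'$ shows $(-,+,-)$, it shows $(+,-,+,-)$, and by the mean value theorem $u'$ shows $(-,+,-)$. In the same way, if $v'$ shows $(-,+)$, so does $u'$.

Now $\chi'$ never shows $(-,+,-)$, and it never shows $(-,+)$ when $\rho_1\le1$. By induction the same holds for $\psi'$. If $\psi'$ is never negative, take $q_1=q_2=\infty$. Otherwise let $q_1$ and $q_2$ be the infimum and the supremum of $\{\psi'<0\}$, and replace $q_2$ by $\infty$ when $\rho_1\le1$.
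\end{proof}

When all $\rho_j<1$, the unimodality of $\psi$ also follows from the theorem of \citet{yamazato} on self-decomposable laws.

\begin{proof}[Proof of Lemma~\ref{lem:persist}]
For $n=1$ we would have $\kappa=2\rho_1<3$. So $n\ge2$, and $\psi(0+)$ is finite by~\eqref{eq:psi}. Put $\omega_{r,y}(q)=(q+y)^{3/2}e^{-ry/2-(1+r)q/2}$. Then
\[
J(r,y)=-2\int_0^\infty\omega_{r,y}'\,\psi\,dq=2\omega_{r,y}(0)\psi(0+)+2\int_0^\infty\omega_{r,y}\,\psi'\,dq .
\]
It suffices to show that the last integral is nonnegative. By Lemma~\ref{lem:shape}, $\psi'\ge0$ before $q_1$ and $\psi'\le0$ after it. If $q_1=\infty$, we are done. If $q_1=0$, then $J(0,0)\ge0$ and~\eqref{eq:J0} force $\psi'=0$. In the remaining case we use that the ratio
\[
\omega_{r,y}(q)/\omega_{0,0}(q)=(1+y/q)^{3/2}e^{-r(q+y)/2}
\]
is positive and nonincreasing. If $C$ is its value at $q_1$, then $(\omega_{r,y}-C\omega_{0,0})\psi'\ge0$ everywhere. Hence $2\int\omega_{r,y}\psi'\ge C\,J(0,0)\ge0$.
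\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Let $L(s)=\E e^{-sQ/2}$. Then $\E[Qe^{-sQ/2}]=-2L'(s)=L(s)\sum_j\rho_j/(1+s\rho_j)$. Put $I_j=\int_0^\infty s^{-1/2}L(s)(1+s\rho_j)^{-1}ds$. We use the identity $\sqrt q=C\int_0^\infty(1-e^{-sq/2})s^{-3/2}ds$. An integration by parts gives $\E Q^{1/2}=C\sum_j\rho_jI_j$. Since $\E Q=S_1$, the same identity gives
\[
\E Q^{3/2}-S_1\E Q^{1/2}=C\int_0^\infty\big(S_1L(s)+2L'(s)\big)s^{-3/2}ds=C\sum_j\rho_j^2I_j .
\]
Therefore $\kappa(Q)=S_1+\sum\rho_j^2I_j/\sum\rho_jI_j$. The last ratio is a weighted average of the $\rho_j$, which gives the lower bound. A larger $\rho_j$ has a smaller $I_j$, so Chebyshev's inequality with weights $\rho_j/S_1$ bounds the ratio by $S_2/S_1$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Bakirov and Sz\'ekely(2005)]{bakirov} N.~K. Bakirov and G.~J. Sz\'ekely. Student's $t$-test for Gaussian scale mixtures. \textit{Zap. Nauchn. Sem. POMI}, 328:5--19, 2005.
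\bibitem[Efron(1969)]{efron} B.~Efron. Student's $t$-test under symmetry conditions. \textit{J. Amer. Statist. Assoc.}, 64:1278--1302, 1969.
\bibitem[Fiorio et~al.(2010)]{fiorio} C.~V. Fiorio, V.~A. Hajivassiliou, and P.~C.~B. Phillips. Bimodal $t$-ratios: the impact of thick tails on inference. \textit{Econometrics Journal}, 13:271--289, 2010.
\bibitem[Forchini(2002)]{forchini} G.~Forchini. The exact cumulative distribution function of a ratio of quadratic forms in normal variables, with application to the AR(1) model. \textit{Econometric Theory}, 18, 2002.
\bibitem[Graldi et~al.(2026)]{graldi} J.~Graldi, A.~Orvieto, and A.~Koloskova. From learning rates to rotational schedules: finite-horizon theory on the sphere. arXiv:2611.29579, 2026.
\bibitem[Gurland(1948)]{gurland} J.~Gurland. Inversion formulae for the distribution of ratios. \textit{Ann. Math. Statist.}, 19:228--237, 1948.
\bibitem[Imhof(1961)]{imhof} J.~P. Imhof. Computing the distribution of quadratic forms in normal variables. \textit{Biometrika}, 48:419--426, 1961.
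\bibitem[Kingma and Ba(2015)]{kingma} D.~P. Kingma and J.~Ba. Adam: a method for stochastic optimization. In \textit{ICLR}, 2015.
\bibitem[Kosson et~al.(2024)]{kosson} A.~Kosson, B.~Messmer, and M.~Jaggi. Analyzing \& reducing the need for learning rate warmup in GPT training. In \textit{NeurIPS}, 2024. arXiv:2410.23922.
\bibitem[Kwa\'snicki(2020)]{kwasnicki} M.~Kwa\'snicki. A new class of bell-shaped functions. \textit{Trans. Amer. Math. Soc.}, 373, 2020. arXiv:1710.11023.
\bibitem[Liu et~al.(2020)]{liu} L.~Liu, H.~Jiang, P.~He, W.~Chen, X.~Liu, J.~Gao, and J.~Han. On the variance of the adaptive learning rate and beyond. In \textit{ICLR}, 2020. arXiv:1908.03265.
\bibitem[Ma and Yarats(2021)]{ma} J.~Ma and D.~Yarats. On the adequacy of untuned warmup for adaptive optimization. In \textit{AAAI}, 2021. arXiv:1910.04209.
\bibitem[Schilling et~al.(2012)]{schilling} R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek. \textit{Bernstein Functions: Theory and Applications}. De Gruyter, 2nd edition, 2012.
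\bibitem[Simon(2015)]{simon} T.~Simon. Positive stable densities and the bell-shape. \textit{Proc. Amer. Math. Soc.}, 143, 2015.
\bibitem[Tieleman and Hinton(2012)]{tieleman} T.~Tieleman and G.~Hinton. Lecture 6.5, RMSProp. \textit{Neural Networks for Machine Learning}, Coursera, 2012.
\bibitem[Yamazato(1978)]{yamazato} M.~Yamazato. Unimodality of infinitely divisible distribution functions of class $L$. \textit{Ann. Probab.}, 6:523--531, 1978.
\bibitem[Zhang and Liu(2021)]{zhang} Zhiyi Zhang and Ziyin Liu. On the distributional properties of adaptive gradients. In \textit{UAI}, PMLR 161:419--429, 2021. arXiv:2105.07222.
\end{thebibliography}

\end{document}
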